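# Equilibrium Bundle Prices in One Step

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wurman and Wellman showed that when buyers have quasilinear utility and monotone valuations, every efficient allocation of indivisible items is supported by anonymous, monotone bundle prices. We give a short proof from a single formula: the price of a bundle is the most that a chain of distinct buyers can gain if the first receives it and each passes its own bundle to the next. The equilibrium condition follows by putting one more buyer at the head of a chain. The proof needs neither linear programming duality nor integrality of the assignment problem. It shares one classical step with longest-path proofs of envy-freeness, but needs no separate stage to normalize prices or extend them to unallocated bundles. We also recover Wurman and Wellman's four theorems on their lower, upper, and intermediate prices.

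**Keywords:** Combinatorial auctions, bundle prices, envy-freeness.

## 1. INTRODUCTION

Items sold together are often worth more than the same items sold apart. An airline, for instance, may have no use for a takeoff slot without a landing slot. Table 1, modeled on an example of McAfee and McMillan [10], shows the trouble this causes. It is efficient to give both items to agent 1. To keep agent 2 away, each item must cost at least 3, and agent 1 will not pay 6 for the pair.

| | A | B | AB |
|---|---|---|---|
| Agent 1 | 0 | 0 | 5* |
| Agent 2 | 3 | 3 | 3 |

**Table 1: No item prices support the efficient allocation (starred).**

The trouble disappears if we price bundles and let each agent buy just one. Here we can charge 3 for every nonempty bundle. The main theorem of Wurman and Wellman [13] is that such prices always exist for quasilinear agents with monotone valuations. Their construction forms an assignment problem from the allocated bundles, prices those bundles using integrality and linear programming duality, and then extends the prices to the remaining bundles.

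We price all bundles at once and verify the equilibrium condition directly. The formula is a finite variant of the chain construction of Rockafellar [12] and Rochet [11].

Section 2 states the model. Section 3 contains the proof and compares it with the shortest alternatives we know. Section 4 derives the results of [13] on the particular prices used in their auctions, and Section 5 discusses earlier work.

## 2. MODEL

There are $m\ge 1$ agents and finitely many items. A *bundle* is a set of items, possibly empty. Agent $i$ has value $v_i(b)$ for bundle $b$, where $v_i(\emptyset)=0$. Valuations are *monotone*: $b\subseteq c$ implies $v_i(b)\le v_i(c)$.

An *allocation* $f=(f_1,\dots,f_m)$ gives the agents pairwise disjoint bundles, and may leave items unassigned. It is *efficient* if it maximizes $V(f)=\sum_i v_i(f_i)$. Throughout, $f$ is an arbitrary efficient allocation.

A *price lattice* $\pi$ assigns to each bundle $b$ a price $\pi_b$, the same for all agents. It *supports* $f$ if

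$$v_i(f_i)-\pi_{f_i}\;\ge\; v_i(b)-\pi_b\qquad\text{for all } i \text{ and } b. \tag{1}$$

This is the equilibrium notion of [13]. It concerns the buyers only, and does not require $f$ to maximize the seller's revenue.

## 3. EQUILIBRIUM PRICES

### 3.1 Construction

A *chain* is a sequence $\sigma=(i_1,\dots,i_r)$ of distinct agents, possibly empty. To *run* it from a bundle $b$, give agent $i_1$ an extra copy of $b$. Agent $i_1$ passes its old bundle to $i_2$, who passes its old bundle to $i_3$, and so on. The old bundle of $i_r$ is discarded, and agents outside the chain keep what they have. The resulting *gain* in total value is

$$\Gamma(b,\sigma)=\sum_{t=1}^{r}\big[v_{i_t}(b_{t-1})-v_{i_t}(b_t)\big],\qquad b_0=b,\quad b_t=f_{i_t}\ \ (t\ge1).$$

There are finitely many chains. For every bundle $b$, set

$$\pi_b=\max_\sigma\ \Gamma(b,\sigma). \tag{2}$$

### 3.2 Properties

**THEOREM 1.** *The prices (2) are nonnegative and monotone, have $\pi_\emptyset=0$, and support the efficient allocation $f$.*

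**PROOF.** The empty chain gains 0, so $\pi_b\ge0$. The bundle $b$ enters a gain only through $v_{i_1}(b)$, so $\pi$ is monotone.

A chain run from $\emptyset$, or from the bundle of its own last agent, uses no item twice and therefore produces an allocation. Since $f$ is efficient, such a run gains at most 0. In particular, $\pi_\emptyset=0$.

Fix an agent $i$ and a chain $\sigma$ with $\Gamma(f_i,\sigma)=\pi_{f_i}$. If $i$ occurs in $\sigma$, split $\sigma$ just after $i$ into $\sigma'$ and $\sigma''$. Because $i$ passes on $f_i$ and is the last agent of $\sigma'$,

$$\Gamma(f_i,\sigma)=\Gamma(f_i,\sigma')+\Gamma(f_i,\sigma'')\le\Gamma(f_i,\sigma'').$$

Replacing $\sigma$ by $\sigma''$, we may thus assume that $i$ does not occur in $\sigma$. Then $(i,\sigma)$ is a chain, and running it from any bundle $b$ shows that

$$\pi_b\;\ge\; v_i(b)-v_i(f_i)+\pi_{f_i}.$$

This is (1). □

That completes the proof of existence. Taking $b=\emptyset$ in (1) shows that no agent pays more than its bundle is worth to it. The formula also yields a minimality property, which the existence proof does not need.

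**THEOREM 2.** *If $\rho$ supports $f$ and $\rho_{f_i}\ge0$ for all $i$, then $\pi_b\le\max(0,\rho_b)$ for all $b$. In particular, $\pi$ is the least nonnegative price lattice that supports $f$.*

**PROOF.** Apply (1) for $\rho$ to each term in the gain of a nonempty chain:

$$\Gamma(b,\sigma)\le\sum_{t=1}^r\big(\rho_{b_{t-1}}-\rho_{b_t}\big)=\rho_b-\rho_{f_{i_r}}\le\rho_b .$$

The empty chain gains 0. □

### 3.3 Example

The valuations in Table 2 are due to Bikhchandani and Ostroy, as reproduced in [13]. It is efficient to give AB to agent 1 and C to agent 2.

| | A | B | C | AB | BC | AC | ABC |
|---|---|---|---|---|---|---|---|
| Agent 1 | 4 | 4 | 4.25 | 7.5* | 7 | 7 | 9 |
| Agent 2 | 4 | 4.25 | 4* | 7 | 7 | 7.5 | 9 |
| $\pi$ | 0 | 0.25 | 0 | 3 | 3 | 3.5 | 5 |

**Table 2: Two valuations and the prices (2).**

Run from $b$, the chains $(1)$, $(2)$, $(1,2)$, and $(2,1)$ gain $v_1(b)-7.5$, $v_2(b)-4$, $v_1(b)-4.5$, and $v_2(b)-7.25$, respectively. Hence

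$$\pi_b=\max\{0,\ v_1(b)-4.5,\ v_2(b)-4\}.$$

The agents obtain surpluses of 4.5 and 4, and neither can do better with another bundle.

### 3.4 Discussion

The proof in [13] relies on two outside results: integrality of the assignment problem [7] and strong duality. Both are replaced here by a single cut of a chain.

Two other elementary proofs can be assembled from the literature, and they are the more demanding comparison.

The first uses the envy graph [1, 6], of which Dupré la Tour and Suzuki [3, Section 3] give a concise recent treatment. Adapted to the present theorem, it has four stages:

1. Show that the graph has no positive cycle, so that longest walks exist and give envy-free prices on the allocated bundles.
2. Show that some price is zero, and deduce that losers pay nothing and winners have nonnegative surplus.
3. Extend the prices to all bundles by the rule of [13], which is (4) below, and check that the rule agrees with the prices already set.
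4. Truncate at zero, since that rule can give negative prices.

Our proof does only the work of the first stage. Because a chain may be run from any bundle, the same inequality covers another agent's bundle, an unallocated bundle, and the empty bundle.

The second adapts Rockafellar's and Rochet's proof for cyclically monotone sets [11, 12]. It also treats all bundles at once, by taking a supremum over arbitrarily long sequences tied to a base point. One must pass from efficiency to closed sequences in which agents repeat, prove the supremum finite, and normalize the result. In (2) the agents are distinct and the chain ends in disposal. The maximum is therefore finite, efficiency applies directly, and the prices are already normalized.

The saving over these two routes lies in the steps removed. We claim no new combinatorial principle: our cut is the classical deletion of a nonpositive cycle.

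## 4. THE k-BUNDLE PRICES

Wurman and Wellman state their Theorems 1–4 for prices defined by two linear programs. We now recover those statements. Theorem 1 supplies feasibility, which is where they need duality. The remaining verification is essentially theirs.

Their programs have a surplus $s_i$ and a price $p_i$ for each agent $i$. Here $p_i$ is the price of $f_i$, or of a worthless null item if $f_i=\emptyset$. The constraints are

$$s_h+p_i\ge v_h(f_i)\ \ \text{for all } h,i,\qquad s,p\ge0,\qquad \sum_i(s_i+p_i)=V(f). \tag{3}$$

Subject to (3), $\mathrm{LP_{lower}}$ minimizes $\sum_i p_i$ and $\mathrm{LP_{upper}}$ minimizes $\sum_i s_i$. A feasible pair $(s,p)$ determines a lattice $\rho$ by setting $\rho_{f_i}=p_i$ for nonempty $f_i$ and, for every other bundle,

$$\rho_b=\max_h\,[v_h(b)-s_h]. \tag{4}$$

**THEOREM 3.** *Both programs have optimal solutions. Let $\underline\rho$ and $\overline\rho$ be the lattices determined by any optimal solutions of $\mathrm{LP_{lower}}$ and $\mathrm{LP_{upper}}$. For every $k\in[0,1]$, the lattice $k\overline\rho+(1-k)\underline\rho$ is monotone and supports $f$.*

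**PROOF.** Put $p_i=\pi_{f_i}$ and $s_i=v_i(f_i)-\pi_{f_i}$. This pair satisfies (3) by Theorem 1, with $s_i\ge0$ coming from $b=\emptyset$ in (1). The feasible set is thus a nonempty closed subset of $[0,V(f)]^{2m}$, so both minima are attained.

Now take any feasible pair, with lattice $\rho$. The inequalities $s_i+p_i\ge v_i(f_i)$ sum to an equality, so each is tight. Hence $p_i=\max_h[v_h(f_i)-s_h]$, and (4) holds for every bundle. It follows that $\rho$ is monotone and that

$$v_i(b)-\rho_b\le s_i=v_i(f_i)-\rho_{f_i}\qquad\text{for all } i \text{ and } b.$$

Monotonicity and (1) are linear inequalities in the prices, so they are preserved by convex combinations. □

The prices (2) are the lower prices of [13] with any negative entries raised to zero.

**THEOREM 4.** *$\mathrm{LP_{lower}}$ has a unique optimal solution, and $\pi_b=\max(0,\underline\rho_b)$ for all $b$.*

**PROOF.** Theorem 2 applies to the lattice of any feasible pair and gives $\pi_{f_i}\le p_i$. So the unique optimum is the pair $p_i=\pi_{f_i}$, $s_i=v_i(f_i)-\pi_{f_i}$. For this pair, (1) and (4) give $\underline\rho_b\le\pi_b$. Together with $\pi_b\ge0$ and Theorem 2, this proves the claim. □

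Negative entries do occur. Suppose that a single agent values each of two items at 1 and the pair at 2. Then $\mathrm{LP_{lower}}$ gives $s_1=2$, and (4) prices each single item at $-1$.

## 5. RELATED WORK

The existence theorem and Theorem 3 are due to Wurman and Wellman [13], who build on the assignment prices of Koopmans and Beckmann [7] and Leonard [9]. Lahiri [8] obtains nonlinear equilibrium prices for any efficient allocation by first finding envy-free transfers. Feldman and Lucier [4, Appendix A] also observe that envy-free payments extend to prices on all bundles. Bikhchandani and Ostroy [2] study the stronger equilibrium in which the seller optimizes too, for which anonymous prices need not exist.

Maximizing over chains is the idea of Rockafellar [12], brought to quasilinear mechanism design by Rochet [11]. In fair division it appears as the longest-path payments of Aragones [1] and Halpern and Shah [6].

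The closest construction we know is that of Dupré la Tour and Suzuki [3]. On allocated bundles, our prices coincide with their canonical prices, and the proof of Theorem 2 is the telescoping argument of their Lemma 4. They also show that each canonical price equals the welfare gained from an extra copy of the bundle. That reading of minimal prices, which they trace to Gul and Stacchetti [5], is what suggests formula (2).

## 6. CONCLUSION

For quasilinear agents with monotone valuations, one finite maximum gives the least nonnegative anonymous bundle prices supporting any efficient allocation. To verify equilibrium, it suffices to cut an agent out of a best chain and put that agent back at the front. The existence and equilibrium properties of the $k$-bundle prices then follow without duality.
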